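\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\PW}{\mathcal{P}_W}
\newcommand{\Vstar}{\hat V_{\beta^\star\text{-IPS}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Estimated Baselines Dominate Self-Normalisation\\
up to a Nearly Exponentially Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-Normalised Inverse Propensity Scoring (SNIPS) is a common default in
off-policy evaluation. Jeunen and Gupta showed that the optimal additive
baseline has Mean Squared Error (MSE) at most that of SNIPS plus $O(n^{-2})$.
That baseline depends on the unknown distribution of the data.

We remove the oracle and replace $O(n^{-2})$ by any prescribed $\varepsilon>0$.
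For weights bounded by $W$, we give a closed-form estimator whose MSE exceeds
that of SNIPS by at most $\varepsilon$, for every distribution and every sample
size. It retains the oracle's gain up to
$O(W^2\log(1/\varepsilon)/n^2)+\varepsilon$, and a lower bound for arbitrary
estimators matches this cost. In particular, a tolerance $\varepsilon_n$ is
compatible with the oracle's asymptotic variance if and only if
$\log(1/\varepsilon_n)=o(n)$. Only SNIPS itself achieves $\varepsilon=0$. The
positive result extends to the total error of ranking estimators, with baselines
optimised jointly across positions.
\end{abstract}

\section{Introduction \& Motivation}

Off-Policy Evaluation (OPE) uses the logs of a deployed system to estimate how
well another system would perform. Inverse Propensity Scoring (IPS) does so
without bias, but is often noisy. There are two standard remedies, both based on
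the fact that importance weights have mean one. SNIPS divides by the average
weight~\cite{SJ15}, whereas $\beta$-IPS subtracts a baseline $\beta$ from the
rewards~\cite{G24}.

Jeunen and Gupta~\cite{JG26} compare the two under bounded weights and rewards.
Their main theorem states that the variance-minimising baseline $\beta^\star$
satisfies
\begin{equation}\label{eq:source}
\MSE(\Vstar)\le \MSE(\hat V_{\rm SNIPS})+O(n^{-2}),
\end{equation}
with strict improvement for large $n$ when the asymptotic variances differ.
Here $\beta^\star$ is a population quantity. Estimating it generally adds an
error of order $n^{-2}$, which can make the corrected estimator worse than SNIPS.

Using the weights as a control variate goes back at least to
Hesterberg~\cite{H95}. Kallus and Uehara~\cite{KU19}, Vlassis et al.~\cite{V21},
and Khan and Ugander~\cite{KU23} prove that estimated coefficients match or
improve on self-normalisation in first-order asymptotics. Zhao~\cite{Z26}
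optimises control variates for finite populations, and also treats the estimated
coefficient asymptotically. The closest finite-sample analysis we know is that
of Mani et al.~\cite{M26}, in prediction-powered inference. They compute the
exact variance of a cross-fitted control variate estimator, and show that it
loses order $n^{-2}$ to the sample mean when the control is uninformative. These
results leave open how small the worst-case loss to SNIPS can be for an
estimator that still learns the optimal baseline.

We answer this question. Our contributions are:
\begin{enumerate}
\item A computable estimator for which the remainder in~\eqref{eq:source} is any
chosen $\varepsilon$, such as $e^{-\sqrt n}$, uniformly over distributions and
at every sample size. Its gain over SNIPS is bounded explicitly from below
(Theorem~\ref{thm:main}).
\item A matching lower bound on the gain that any estimator must give up for this
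guarantee. It identifies exactly which remainders are attainable
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}).
\item A proof that SNIPS is admissible at every sample size, even for binary
rewards, so that the remainder cannot be zero (Theorem~\ref{thm:adm}).
\item An extension to the total MSE of rankings and the jointly optimal baselines
(Theorem~\ref{thm:rank}). The ranking result in~\cite{JG26} is position-wise,
and leaves joint optimisation for future work.
\end{enumerate}

\section{Off-Policy Evaluation, Background \& Notation}

The log $\mathcal D=\{(x_i,a_i,r_i)\}_{i=1}^n$ holds i.i.d.\ contexts, actions and
rewards collected under a policy $\pi_0$. For a target policy $\pi$, the weights
are $w_i=\pi(a_i\mid x_i)/\pi_0(a_i\mid x_i)$ and the value is $V=\E[wr]$. We keep
the assumptions of~\cite{JG26}, take the bounds to be known, and rescale the
rewards to $[0,1]$. The law $P$ of $(w,r)$ then belongs to
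\[
\PW=\{P:\ 0\le w\le W,\ \ 0\le r\le1,\ \ \E[w]=1\}.
\]
We write $\MSE(\hat V)=\E[(\hat V-V)^2]$. The two estimators of interest are
\[
S=\hat V_{\rm SNIPS}=\frac{\sum_iw_ir_i}{\sum_iw_i},\qquad
\hat V_{\beta\text{-IPS}}=\beta+\frac1n\sum_iw_i(r_i-\beta),
\]
where $S=1/2$ if all weights vanish. A bar denotes an average over the log, and
a subscript $I$ restricts a statistic to the observations indexed by $I$. Define
\[
T=w-1,\qquad U=w(r-V),\qquad \sigma^2=\E[T^2],\qquad c=\E[TU],\qquad
\delta=c/\sigma^2,
\]
with $\delta=0$ if $\sigma=0$. Both $T$ and $U$ are centred and bounded by $W$ in
absolute value. Moreover $\sigma^2\le\E[w^2]\le W$ and
$\E[U^2]\le W\,\E[w(r-V)^2]\le W/4$.

Since $\hat V_{\beta\text{-IPS}}-V=\bar U-(\beta-V)\bar T$, the optimal baseline
is $\beta^\star=V+\delta$, and
\begin{equation}\label{eq:gap}
\MSE(\Vstar)=\E[\bar U^2]-\Delta,\qquad \Delta=\sigma^2\delta^2/n .
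\end{equation}
The term $\E[\bar U^2]$ is the asymptotic variance of SNIPS, so $\Delta$ is the
variance gap of~\cite{JG26}. We say that an estimator $\hat V$ has \emph{slack}
$\varepsilon$ at sample size $n$ if
\[
\MSE(\hat V)\le\MSE(S)+\varepsilon\qquad\text{for every }P\in\PW .
\]

We use Bernstein's inequality in the following form~\cite[Thm.~2.10]{BLM13}. Take
the average of at least $m$ i.i.d.\ centred variables with variance at most $v$
and absolute value at most $b$. With probability at least $1-2e^{-\lambda}$, its
absolute value is at most $\sqrt{2v\lambda/m}+b\lambda/(3m)$.

\section{Theoretical Contributions}

\subsection{A thresholded baseline dominates SNIPS up to any tolerance}

We start from SNIPS and correct its implicit baseline only as far as the data
justify. The construction uses cross-fitting~\cite{C18} and soft
thresholding~\cite{DJ94}. Thresholding as a way to limit the worst-case cost of
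adaptation appears, for Gaussian models, in Bickel~\cite{B84} and Armstrong et
al.~\cite{AKS23}.

Fix $\varepsilon\in(0,1]$. Split the indices into two fixed folds, of sizes
$m=\lfloor n/2\rfloor$ and $n-m$, and set $\lambda=\log(16/\varepsilon)$ and
$\eta=W\sqrt{\lambda/m}$. If $m<16\lambda W$, let $\hat V_\varepsilon=S$.
Otherwise compute, on each fold $I$,
\begin{gather*}
\hat c_I=\frac1{|I|}\sum_{i\in I}T_iw_i(r_i-S_I),\qquad
\hat\sigma_I^2=\frac1{|I|}\sum_{i\in I}T_i^2,\qquad \nu_I=\hat\sigma_I+2\eta,\\
g_I=\operatorname{sign}(\hat c_I)\,\frac{(|\hat c_I|-10\eta\nu_I)_+}{\nu_I^2}.
\end{gather*}
Each $g_I$ is a shrunken estimate of $\delta$, which we apply to the other fold:
\begin{equation}\label{eq:est}
\hat V_\varepsilon=\operatorname{clip}_{[0,1]}
\Bigl(S-\frac1n\sum_Ig_I\sum_{i\notin I}(w_i-1)\Bigr).
\end{equation}

\begin{theorem}[Finite-sample MSE comparison with SNIPS]\label{thm:main}
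Let $n\ge2$, $\varepsilon\in(0,1]$ and $P\in\PW$, and put
\[
\rho=1800\,(1+\delta^2)\,\frac{W^2\log(16/\varepsilon)}{n^2}.
\]
Then
\begin{align}
\MSE(\hat V_\varepsilon)&\le\MSE(\hat V_{\rm SNIPS})-(\Delta-\rho)_++\varepsilon,
\label{eq:main1}\\
\MSE(\hat V_\varepsilon)&\le\MSE(\Vstar)+\rho+\varepsilon.\label{eq:main2}
\end{align}
In particular, $\hat V_\varepsilon$ has slack $\varepsilon$, and it is strictly
better than SNIPS whenever $\Delta>\rho+\varepsilon$.
\end{theorem}

The choice $\varepsilon=n^{-2}$ gives both conclusions of the main theorem
of~\cite{JG26} for a computable estimator. The choice $\varepsilon=e^{-\sqrt n}$
reduces the remainder to $e^{-\sqrt n}$, and the gain is still at least
$\Delta-O(n^{-3/2})$.

\begin{proof}
Let $y=W/n$ and $R=\bar T(S-V)$. The identity $(1+\bar T)(S-V)=\bar U$, which also
holds when all weights vanish, gives
\begin{equation}\label{eq:decomp}
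S-V=\bar U-R,\qquad |S-V|\le|\bar U|+|\bar T|.
\end{equation}
This is the decomposition used in~\cite{JG26}.

If $m<16\lambda W$, then $n\le 3m<48\lambda W$ and so $\rho\ge37y$. We have
$\Delta\le y/4$ by~\eqref{eq:gap} and $\MSE(S)\le9y/4$ by~\eqref{eq:decomp}, so
both claims hold. From now on assume that $\xi=\sqrt{\lambda W/m}\le1/4$. Note
that $\eta=\sqrt W\xi$, $\lambda\ge1$, $y\le1$ and $n/m\le2.1$.

\step{Step 1: Concentration on one fold.}
Apply Bernstein's inequality to $T$, $U$, $TU-c$ and $T^2-\sigma^2$. It gives an
event $\mathcal E_I$, determined by $\mathcal D_I$ and of probability at least
$1-8e^{-\lambda}=1-\varepsilon/2$, on which
\begin{gather}
|\bar T_I|\le1.5\,\xi,\qquad|\bar U_I|\le0.8\,\xi,\label{eq:first}\\
|\overline{TU}_I-c|\le\sqrt2\sigma\eta+\tfrac23\eta^2,\qquad
|\hat\sigma_I^2-\sigma^2|\le\sqrt2\sigma\eta+\tfrac13\eta^2.\label{eq:second}
\end{gather}
We work on $\mathcal E_I$ until the end of Step~2. The last inequality implies
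$(\sigma-\eta/\sqrt2)^2\le\hat\sigma_I^2+\frac56\eta^2$ and
$\hat\sigma_I\le\sigma+\eta$. Hence
\begin{equation}\label{eq:nu}
\sigma\le\nu_I\le\sigma+3\eta,\qquad\eta\le\nu_I/2 .
\end{equation}
By~\eqref{eq:first}, $\bar w_I\ge5/8$. By Cauchy--Schwarz,
$|\overline{Tw}_I|\le\hat\sigma_I\sqrt{W\bar w_I}$. Therefore
\begin{equation}\label{eq:centre}
|\hat c_I-\overline{TU}_I|=\frac{|\bar U_I|}{\bar w_I}\,|\overline{Tw}_I|
\le1.02\,\eta\hat\sigma_I .
\end{equation}
Together with~\eqref{eq:second} and~\eqref{eq:nu}, this yields
\begin{equation}\label{eq:chat}
|\hat c_I-c|\le3\eta\nu_I .
\end{equation}

\step{Step 2: The conditional covariance of SNIPS with a weight.}
For $i\notin I$ define $\Gamma_I=n\,\E[T_i(S-V)\mid\mathcal D_I]$, which does not
depend on $i$ by symmetry. We show that
\begin{equation}\label{eq:Gamma}
|\Gamma_I-c|\le7\eta\sigma .
\end{equation}
Let $S'$ be SNIPS computed without observation $i$. Since $T_i$ is centred and
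independent of the other observations,
\[
\Gamma_I-c=\E\bigl[T_i\{n(S-S')-U_i\}\bigm|\mathcal D_I\bigr].
\]
Put $N=\sum_lw_l$. Then $S-S'=w_i(r_i-S')/N$, and so
\[
n(S-S')-U_i=-w_i(r_i-S')\frac{\sum_lT_l}{N}-w_i\frac{\sum_{l\ne i}U_l}{N-w_i}.
\]
Both denominators are at least $5|I|/8$, and $|r_i-S'|\le1$. Condition on
$\mathcal D_I$ and observation $i$. At most $m$ observations remain random, so the
conditional mean of $|\sum_lT_l|+|\sum_{l\ne i}U_l|$ is at most
\[
\bigl(1.5\xi|I|+W+\sqrt{mW}\bigr)+\bigl(0.8\xi|I|+\tfrac12\sqrt{mW}\bigr)
\le4.05\,\xi|I|.
\]
Here we used $W/m\le\xi^2\le\xi/4$. It follows that
\begin{equation}\label{eq:onepoint}
\E\bigl[\,|n(S-S')-U_i|\bigm|\mathcal D_{I\cup\{i\}}\bigr]\le7\xi w_i .
\end{equation}
As $\E[|T|w]\le\sigma\sqrt W$, this proves~\eqref{eq:Gamma}.

The definition of $g_I$ gives $g_I\hat c_I=\nu_I^2g_I^2+10\eta\nu_I|g_I|$. By
\eqref{eq:nu}, \eqref{eq:chat} and~\eqref{eq:Gamma}, we also have
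$|\hat c_I-\Gamma_I|\le10\eta\nu_I$. Thus, on $\mathcal E_I$,
\begin{equation}\label{eq:safe}
g_I\Gamma_I\ge\sigma^2g_I^2 .
\end{equation}

\step{Step 3: The slack is at most $\varepsilon$.}
For bounded functions $f_I$ of $\mathcal D_I$, let
$Z(f)=\frac1n\sum_If_I\sum_{i\notin I}T_i$. Conditioning on each fold, and using
$(s+t)^2\le2s^2+2t^2$, gives
\begin{equation}\label{eq:Z}
\E[Z(f)^2]\le\frac2{n^2}\sum_I(n-|I|)\,\E[\sigma^2f_I^2],\qquad
\E[(S-V)Z(f)]=\frac1{n^2}\sum_I(n-|I|)\,\E[f_I\Gamma_I].
\end{equation}
Take $f_I=g_I\mathbf 1\{\mathcal E_I\}$. By~\eqref{eq:safe},
\[
\MSE(S-Z(f))-\MSE(S)\le\frac2{n^2}\sum_I(n-|I|)\,
\E[\sigma^2f_I^2-f_I\Gamma_I]\le0 .
\]
When both events $\mathcal E_I$ hold, $\hat V_\varepsilon$ is the clipped value of
$S-Z(f)$, and clipping cannot increase the error. The remaining event has
probability at most $\varepsilon$, and on it the squared error is at most $1$.
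Hence
\begin{equation}\label{eq:slack}
\MSE(\hat V_\varepsilon)\le\MSE(S)+\varepsilon .
\end{equation}

\step{Step 4: Moments of the remainder.}
For $X\in\{T,U\}$ we have $\E[\bar X^4]\le3W^2/n^2+W^3/n^3\le4y^2$.
Iterating~\eqref{eq:decomp} gives
$R=\bar T\bar U-\bar T^2\bar U+\bar T^3(S-V)$. Also
$|\E[\bar X\bar T\bar U]|=|\E[XTU]|/n^2\le y^2$. H\"older's inequality and
$|R|\le|\bar T|(|\bar U|+|\bar T|)$ now yield
\begin{equation}\label{eq:R}
|\E[\bar XR]|\le9y^2,\qquad\E[R^2]\le16y^2 .
\end{equation}
This step used only that $n\ge W$ and that $X$ is a centred function of one
observation with $|X|\le W$ and $\E[X^2]\le W$. By~\eqref{eq:gap}
and~\eqref{eq:decomp}, we obtain an explicit form of~\eqref{eq:source}, valid
for all $n\ge W$:
\begin{equation}\label{eq:snipslow}
\MSE(S)\ge\MSE(\Vstar)+\Delta-18y^2 .
\end{equation}

\step{Step 5: Recovering the variance gap.}
On $\mathcal E_I$, \eqref{eq:chat} gives $|\nu_I^2g_I-c|\le13\eta\nu_I$.
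Using~\eqref{eq:nu},
\[
\sigma|g_I-\delta|\le\frac{13\eta\sigma}{\nu_I}
+|\delta|\,\frac{\sigma(\nu_I+\sigma)(\nu_I-\sigma)}{\nu_I^2}
\le\eta\,(13+6|\delta|).
\]
Now take $f_I=(g_I-\delta)\mathbf 1\{\mathcal E_I\}$ and $Z=Z(f)$.
By~\eqref{eq:Z},
\[
\E[Z^2]\le410\,(1+\delta^2)\,\eta^2/n\le861\,(1+\delta^2)\lambda y^2 .
\]
Let $e=U-\delta T$, so that $\bar e=\Vstar-V$. When both events $\mathcal E_I$
hold, the error of~\eqref{eq:est} before clipping is $\bar e-R-Z$.

We have $\E[\bar eZ]=0$. Indeed, consider a term $\E[e_lT_if_I]$ with
$i\notin I$. If $l\ne i$, it vanishes because $T_i$ is centred and independent of
the other factors. If $l=i$, it vanishes because $\E[eT]=0$. Treating clipping
and the exceptional event as in Step~3, we get
\begin{align*}
\MSE(\hat V_\varepsilon)-\varepsilon
&\le\E[\bar e^2]+2|\E[\bar eR]|+2\E[R^2]+2\E[Z^2]\\
&\le\MSE(\Vstar)+18(1+|\delta|)y^2+32y^2+1722(1+\delta^2)\lambda y^2\\
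&\le\MSE(\Vstar)+1781(1+\delta^2)\lambda y^2 .
\end{align*}
This proves~\eqref{eq:main2}. With~\eqref{eq:snipslow} it gives
$\MSE(\hat V_\varepsilon)\le\MSE(S)-\Delta+\rho+\varepsilon$. Taking the better of
this bound and~\eqref{eq:slack} proves~\eqref{eq:main1}.
\end{proof}

\subsection{The cost of a small slack is optimal}

Theorem~\ref{thm:main} promises no gain when $\Delta$ is below the order
$W^2\log(1/\varepsilon)/n^2$. We now show that no estimator can do essentially
better. The proof combines a quantitative version of Blyth's method~\cite{B51}
with a change of measure, in the spirit of the constrained risk inequality of
Brown and Low~\cite{BL96}. It starts from rewards with conditional variance
proportional to $1/w$, which is the classical model favouring ratio
estimators~\cite{R70}.

\begin{theorem}[Lower bound for arbitrary estimators]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge W\ge2$
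and $\Lambda>0$, and let $\hat V$ have slack $\varepsilon=e^{-\Lambda}W^2/n^2$.
Then some $P\in\PW$ with $\sigma^2\ge1/2$ and $|\delta|\le1/2$ satisfies
\[
\Delta\ge\frac{\min(\Lambda,n/W)}{28800}\,\frac{W^2}{n^2}
\qquad\text{and}\qquad
\MSE(S)-\MSE(\hat V)\le Ce^{-\Lambda/10}\,\frac{W^2}{n^2}.
\]
This holds even if $\hat V$ may use the contexts, the actions and both policies.
\end{theorem}

\begin{proof}
Put $\mu=n/W\ge1$. Clipping only improves $\hat V$, so assume $\hat V\in[0,1]$.
Below, $C_1,C_2,\dots$ are absolute constants and $\|\cdot\|_p$ is the $L^p$ norm.

\step{Step 1: A three-action problem.}
Take a single context and actions $1,2,3$, with
\[
\pi_0=\Bigl(\frac1W,\ \frac1{2W},\ 1-\frac3{2W}\Bigr),\qquad
\pi=\Bigl(\frac12,\frac12,0\Bigr).
\]
The weights are $W/2$, $W$ and $0$. Action $3$ has reward $0$. For $j\in\{1,2\}$,
the reward of action $j$ is the average of $j$ independent
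Bernoulli$(\theta_j)$ trials. With $\psi(t)=\log(1+e^t)$, let
\[
\theta_1=\psi'(t-h),\qquad\theta_2=\psi'(t+h),\qquad t\in\mathbb R,\quad0\le h\le1/2,
\]
and write $d=\theta_2-\theta_1\le h/2$. Direct calculation gives
$V=(\theta_1+\theta_2)/2$, $c=Wd/8$ and $\sigma^2=3W/4-1\ge W/4$. Thus
$\sigma^2\ge1/2$, $|\delta|\le1/2$ and $\Delta\ge d^2/(48\mu)$. Since
$\psi''\ge1/10$ on $[-2,2]$, we have $d\ge h/5$ for $|t|\le1$, and so
\begin{equation}\label{eq:Dlow}
\Delta\ge h^2/(1200\mu)\qquad\text{for }|t|\le1 .
\end{equation}

Let $M_j$ be the total number of trials made for action $j$, let $M=M_1+M_2$, and
let $K$ count the successes. Then $S=K/M$ when $M>0$. Put $J=1/M$ if $M>0$ and
$J=0$ otherwise. The law of $(M_1,M_2)$ does not depend on $(t,h)$, and
\begin{equation}\label{eq:J}
\|J\|_2\le2/\mu,\qquad\|J\|_8\le C_1/\mu,\qquad\|M_2-M_1\|_8\le C_2\sqrt\mu .
\end{equation}
To see the first two bounds, let $B\le M$ count the nonzero weights. It is
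binomial with mean $3\mu/2$, so
\[
\E[J^p]\le\E\Bigl[\frac{(p+1)!}{(B+1)\cdots(B+p)}\Bigr]\le\frac{(p+1)!}{(3\mu/2)^p}.
\]
The third follows by integrating Bernstein's inequality, as $M_2-M_1$ is a sum of
i.i.d.\ centred variables bounded by $2$, with total variance $3\mu$.

\step{Step 2: An identity for the average gain.}
Let $D=\hat V-S$ and
\[
G(t,h)=\MSE(S)-\MSE(\hat V)=-\E_{t,h}[D^2]-2\E_{t,h}[D(S-V)].
\]
The score for $t$ is $\ell=K-M_1\theta_1-M_2\theta_2$, so
$\E_{t,h}[DJ\ell]=\partial_t\E_{t,h}[DJ]$. On $\{M>0\}$ we have
$S-V=J\{\ell+d(M_2-M_1)/2\}$. The event $\{M=0\}$ contributes a constant multiple
of $1/2-V$ to $\E_{t,h}[D(S-V)]$, and $1/2-V$ is odd in $t$. For either of the even
densities $q$ used below, integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\int Gq\,dt=\int\Bigl(-q\,\E_{t,h}[D^2]-q\,d\,\E_{t,h}[DJ(M_2-M_1)]
+2q'\,\E_{t,h}[DJ]\Bigr)dt .
\end{equation}

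\step{Step 3: Small slack keeps $\hat V$ close to SNIPS at $h=0$.}
Let $\alpha=e^{-\Lambda/2}$, so that $\varepsilon=\alpha^2/\mu^2$. Take
$q_0(t)=\frac\alpha2e^{-\alpha|t|}$ and $A^2=\int q_0\,\E_{t,0}[D^2]\,dt$. At
$h=0$ we have $d=0$. Since $G\ge-\varepsilon$ and $|q_0'|=\alpha q_0$,
\eqref{eq:ibp} and Cauchy--Schwarz give $A^2\le\varepsilon+2\alpha A\|J\|_2$.
Hence $A\le5\alpha/\mu$. As $q_0\ge\alpha/(2e)$ on $[-1,1]$,
\begin{equation}\label{eq:close}
\int_{-1}^1\E_{t,0}[D^2]\,dt\le50e\,\alpha/\mu^2 .
\end{equation}

\step{Step 4: Change of measure.}
Let $\mathcal L$ be the likelihood ratio of the log under $(t,h)$ against $(t,0)$.
Given the actions, each trial contributes to $\E_{t,0}[\mathcal L^4]$ the factor
\[
\exp\{\psi(t\pm4h)-4\psi(t\pm h)+3\psi(t)\}\le e^{2h^2},
\]
because $0\le\psi''\le1/4$. Since $M\le2B$ and $h\le1/2$,
\[
\E_{t,0}[\mathcal L^4]\le\E[e^{4h^2B}]
\le\exp\{\tfrac32\mu(e^{4h^2}-1)\}\le e^{12\mu h^2}.
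\]
Take $q_1(t)=(1-|t|)_+$ and $Y=J(2+h|M_2-M_1|/2)$. By~\eqref{eq:J},
$\|Y\|_4\le C_3(1+h\sqrt\mu)/\mu$. Then~\eqref{eq:ibp}, H\"older's inequality
and~\eqref{eq:close} give
\[
\int G(t,h)q_1\,dt\le\int_{-1}^1\E_{t,0}\bigl[|D|\,\mathcal L\,Y\bigr]dt
\le\frac{C_4}{\mu^2}\,e^{-\Lambda/4+3\mu h^2}(1+h\sqrt\mu).
\]
Choosing $h^2=\min(\Lambda,\mu)/(24\mu)$, we obtain
\begin{equation}\label{eq:avg}
\int G(t,h)q_1\,dt\le\frac{C_4(1+\sqrt\Lambda)e^{-\Lambda/8}}{\mu^2}
\le\frac{Ce^{-\Lambda/10}}{\mu^2}.
\end{equation}
Some $t\in[-1,1]$ has $G(t,h)$ no larger than this average, and~\eqref{eq:Dlow}
gives the bound on $\Delta$ at that $t$.
\end{proof}

To compare the two theorems, note that $|c|\le\E[|T|w]\le\sigma^2+\sigma$, so
$|\delta|\le5/2$ whenever $\sigma^2\ge1/2$. Suppose that $W\ge2$, that $n/W$
exceeds a large absolute constant, and that $e^{-n/W}\le\varepsilon\le(W/n)^3$.
Then $\frac13\log(1/\varepsilon)\le\Lambda\le n/W$. Up to absolute constants, the
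part of the variance gap that must be given up is therefore
\[
\inf_{\hat V\text{ with slack }\varepsilon}\ \
\sup_{P\in\PW:\ \sigma^2\ge1/2}
\bigl\{\Delta-\MSE(S)+\MSE(\hat V)\bigr\}
\ \asymp\ \frac{W^2\log(1/\varepsilon)}{n^2}.
\]
We can also say exactly what may replace $O(n^{-2})$ in~\eqref{eq:source} once
the baseline has to be learnt.

\begin{corollary}[The attainable remainders]\label{cor:iff}
Fix $W\ge2$ and a sequence $\varepsilon_n\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item There are estimators $\hat V_n$ with slack $\varepsilon_n$ such that
$\limsup_nn\{\MSE(\hat V_n)-\MSE(\Vstar)\}\le0$ for every $P\in\PW$.
\item $\log(1/\varepsilon_n)=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (2) holds, apply Theorem~\ref{thm:main} with
$\varepsilon=\min(\varepsilon_n,n^{-2})$.

Suppose that (1) holds and (2) fails. For some $b\in(0,1]$ we then have
$\varepsilon_n\le e^{-bn/W}W^2/n^2$ along a subsequence. Use the preceding proof
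with $\Lambda=bn/W$, so that $h^2=b/24$ does not depend on $n$. Along the
subsequence, the gains satisfy $nG_n\ge-n\varepsilon_n\to0$, and~\eqref{eq:avg}
gives $\limsup\int nG_nq_1\,dt\le0$. By Fatou's lemma,
$\int\liminf nG_n\,q_1\,dt\le0$. However, (1) and~\eqref{eq:snipslow} give
$\liminf nG_n(t,h)\ge\sigma^2\delta^2>0$ for every $t$, a contradiction.
\end{proof}

\subsection{No estimator dominates SNIPS exactly}

We turn to $\varepsilon=0$. Admissibility of the ratio estimator in a different
model, sampling from a fixed finite population, goes back to Joshi~\cite{J65}.
In our model an estimator can exploit the constraint $\E[w]=1$, and SNIPS is
asymptotically inefficient. It is admissible nonetheless. The proof uses the
stepwise Bayes technique for finite sample spaces~\cite{J71,B81}.

\begin{theorem}[Admissibility of SNIPS]\label{thm:adm}
Let $W>1$, $n\ge1$ and $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$. Let $\hat V$ be
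a function of $(w_i,r_i)_{i=1}^n$ such that $\MSE(\hat V)\le\MSE(S)$ for every
finitely supported $P\in\PW$ with rewards in $\mathcal R$. Then $\hat V=S$ on
every dataset in $([0,W]\times\mathcal R)^n$.
\end{theorem}

\begin{proof}
Let $F_0=\{(0,0),(W,0),(W,1)\}$, and let $F$ be any finite set of other points in
$[0,W]\times\mathcal R$. It suffices to treat datasets in $(F_0\cup F)^n$.

For $\theta\in[0,1]$ and small $p>0$, define a law as follows, with $0^0=1$. Each
$(w,r)\in F$ has mass $p\,\theta^{wr/W}(1-\theta)^{w(1-r)/W}$. The points $(W,1)$
and $(W,0)$ have masses $s\theta$ and $s(1-\theta)$, where $s$ is chosen so that
$\E[w]=1$. The remaining mass is at $(0,0)$. As $p\to0$ we have $s\to1/W\in(0,1)$,
so the law lies in $\PW$ for small $p$, and $V\to\theta$.

A dataset $z$ with exactly $j$ entries in $F$ has probability
\[
p^j\,(\gamma_z+o(1))\,\theta^{u_z}(1-\theta)^{v_z},\qquad
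u_z=\frac1W\sum_iw_ir_i,\qquad v_z=\frac1W\sum_iw_i(1-r_i),
\]
where $\gamma_z>0$ does not depend on $\theta$. We use induction on $j\ge0$.
Assume that $\hat V=S$ on all datasets with fewer than $j$ entries in $F$. Divide
$\MSE(\hat V)-\MSE(S)\le0$ by $p^j$ and let $p\to0$. For every $\theta\in[0,1]$,
\begin{equation}\label{eq:stepwise}
\sum_z\gamma_z\,\theta^{u_z}(1-\theta)^{v_z}
\bigl\{(\hat V(z)-\theta)^2-(S(z)-\theta)^2\bigr\}\le0,
\end{equation}
where the sum runs over datasets with exactly $j$ entries in $F$.

Add the cases $\theta=0$ and $\theta=1$. If exactly one of $u_z,v_z$ vanishes,
then $z$ contributes $\gamma_z(\hat V(z)-S(z))^2$. If both vanish, then $S(z)=1/2$
and $z$ contributes $2\gamma_z(\hat V(z)-S(z))^2$. No other dataset contributes.
Hence $\hat V(z)=S(z)$ whenever $u_zv_z=0$.

For each remaining dataset, $S(z)=u_z/(u_z+v_z)$ is the mean of the
Beta$(u_z,v_z)$ law. Divide~\eqref{eq:stepwise} by $\theta(1-\theta)$ and
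integrate over $(0,1)$. With $\mathrm B$ the beta function, this gives
$\sum_z\gamma_z\mathrm B(u_z,v_z)(\hat V(z)-S(z))^2\le0$, which completes the
induction.
\end{proof}

\subsection{Joint baselines improve on SNIPM in total MSE}

Under the Item-Position Model (IPM), each logged ranking supplies a pair
$(w^{(j)},r^{(j)})$ for every position $j=1,\dots,k$. We assume that rankings are
i.i.d.\ and that each pair has a law in $\PW$. Dependence between positions is
arbitrary. The value is $V=\sum_jV^{(j)}$, and the SNIPM estimator~\cite{L23} is
$S=\sum_jS^{(j)}$. The $\beta$-IPM estimator of~\cite{JG26} sums $\beta_j$-IPS
estimators over positions.

Position-wise dominance does not imply dominance in total. Suppose that $\pi_0$
shows the rankings $(A,C)$ and $(B,D)$ with equal probability. Let $\pi$ put $A$
first with probability $3/4$ and $B$ otherwise, and put $C$ or $D$ second with
equal probability. Items $A$ and $D$ have reward $1$, and the others $0$. Then
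$U^{(1)}+U^{(2)}=\pm1/8$, so SNIPM has MSE $1/(64n)+O(n^{-2})$. The position-wise
optimal baselines remove all variance at the first position and have no effect
at the second. Their total MSE is $1/(4n)$, asymptotically sixteen times larger.

We therefore optimise jointly, as in the classical theory of multiple control
variates (see~\cite{V21} for slates). In this subsection let
\[
T=(w^{(j)}-1)_{j\le k},\quad U=\sum_jU^{(j)},\quad\Sigma=\E[TT^\top],\quad
c=\E[TU],\quad\delta=\Sigma^{+}c,
\]
where $\Sigma^+$ is the pseudoinverse. As $c$ lies in the range of $\Sigma$, we
have $\Sigma\delta=c$. Write $|v|$ for the Euclidean norm and
$\|v\|=(v^\top\Sigma v)^{1/2}$. The baselines $\beta^\star_j=V^{(j)}+\delta_j$
minimise the total variance, and~\eqref{eq:gap} holds with
$\Delta=\|\delta\|^2/n$.

Set $\lambda=\log(16k^4/\varepsilon)$, $\eta=W\sqrt{\lambda/m}$, $\kappa=k\eta$
and $\tau=10k^{3/2}\eta$. If $m<16\lambda W$, return SNIPM. Otherwise compute, on
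each fold $I$,
\begin{gather*}
\hat\Sigma=\frac1{|I|}\sum_{i\in I}T_iT_i^\top,\qquad
\hat c=\frac1{|I|}\sum_{i\in I}T_i\sum_jw_i^{(j)}\bigl(r_i^{(j)}-S_I^{(j)}\bigr),
\qquad H=\hat\Sigma+4\kappa^2\mathrm{Id},\\
\nu(v)=(v^\top\hat\Sigma v)^{1/2}+2\kappa|v|,\qquad b=H^{-1}\hat c,\qquad
g_I=\frac{(b^\top\hat c-\tau\nu(b))_+}{\nu(b)^2}\,b,
\end{gather*}
with $g_I=0$ if $b=0$. Return
$\hat V_\varepsilon=\operatorname{clip}_{[0,k]}
\bigl(S-\frac1n\sum_I\sum_{i\notin I}g_I^\top T_i\bigr)$.

\begin{theorem}[Finite-sample MSE comparison with SNIPM]\label{thm:rank}
Let $n\ge2$, $\varepsilon\in(0,1]$ and
$\rho_k=14000\,k^3(1+|\delta|^2)\,W^2\log(16k^4/\varepsilon)/n^2$. Then
\begin{align*}
\MSE(\hat V_\varepsilon)&\le\MSE(\hat V_{\rm SNIPM})-(\Delta-\rho_k)_++\varepsilon,\\
\MSE(\hat V_\varepsilon)&\le\min_{\beta\in\mathbb R^k}
\MSE(\hat V_{\beta\text{\rm-IPM}})+\rho_k+\varepsilon .
\end{align*}
\end{theorem}

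\begin{proof}
Let $y=W/n$. If $m<16\lambda W$, the claims follow from $\Delta\le k^2y/4$,
$\MSE(S)\le9k^2y/4$ and $\lambda y>1/48$. Assume now that
$\xi=\sqrt{\lambda W/m}\le1/4$.

\step{Step 1: Concentration.}
Let $o_1,\dots,o_k$ be orthonormal eigenvectors of $\Sigma$. Let $\mathcal E_I$ be
the event that~\eqref{eq:first} holds at every position and that
\[
\bigl|o_l^\top(\overline{TX}_I-\E[TX])\bigr|\le\sqrt2\,\|o_l\|\eta+\tfrac23\sqrt k\,\eta^2
\]
for all $l$ and all $X\in\{T^{(j)},U^{(j)}:j\le k\}$. These are at most $4k^2$
instances of Bernstein's inequality. Thus both events $\mathcal E_I$ hold except
with probability $16k^2e^{-\lambda}=\varepsilon/k^2$. The squared error is at most
$k^2$, so the exceptional event again costs at most $\varepsilon$.

On $\mathcal E_I$, expand any $v$ in the eigenvectors and apply Cauchy--Schwarz.
With $Q(v)=\sqrt2\|v\|+\frac23\kappa|v|$, we obtain for all $u,v$
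\[
|v^\top(\overline{TX}_I-\E[TX])|\le\sqrt k\,\eta\,Q(v),\qquad
|v^\top(\hat\Sigma-\Sigma)u|\le\kappa|u|\,Q(v).
\]
Taking $u=v$ and solving the quadratic inequality gives $\|v\|\le\nu(v)$. Hence
$Q(v)\le1.75\,\nu(v)$. Define the vector
$\Gamma_I=n\,\E[T_i(S-V)\mid\mathcal D_I]$ for $i\notin I$. At each position,
apply~\eqref{eq:centre} with $v^\top T$ in place of $T$, and
apply~\eqref{eq:onepoint} with $\E[|v^\top T|w^{(j)}]\le\|v\|\sqrt W$. Both
bounds rely only on~\eqref{eq:first}. Summing over positions gives
\begin{equation}\label{eq:vec}
|v^\top(\hat c-c)|\le0.3\,\tau\nu(v),\qquad
|v^\top(\Gamma_I-c)|\le7k\eta\|v\|\le0.7\,\tau\nu(v).
\end{equation}

\step{Step 2: The slack.}
By construction, $g_I^\top\hat c=\nu(g_I)^2+\tau\nu(g_I)$. So~\eqref{eq:vec}
implies $g_I^\top\Gamma_I\ge\|g_I\|^2$ on $\mathcal E_I$. The
relations~\eqref{eq:Z} hold for vectors $f_I$, with $\|f_I\|^2$ and
$f_I^\top\Gamma_I$ in place of $\sigma^2f_I^2$ and $f_I\Gamma_I$. Step~3 of
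Theorem~\ref{thm:main} therefore gives
$\MSE(\hat V_\varepsilon)\le\MSE(S)+\varepsilon$.

\step{Step 3: The gain.}
Work on $\mathcal E_I$ and let $v=b-\delta$. Then
$Hv=(\hat c-c)-(\hat\Sigma-\Sigma)\delta-4\kappa^2\delta$, so
\[
\tfrac12\nu(v)^2\le v^\top Hv\le(0.3\tau+4\kappa|\delta|)\,\nu(v),
\qquad\text{and thus}\qquad\nu(v)\le0.6\tau+8\kappa|\delta|.
\]
Since $b^\top\hat c=b^\top Hb$, we have
$0\le\nu(b)^2-b^\top\hat c\le4\kappa|b|\,\nu(b)$. It follows that
$\nu(b-g_I)\le\tau+4\kappa|b|\le\tau+4\kappa|\delta|+2\nu(v)$. Altogether,
\[
\|g_I-\delta\|^2\le(2.8\tau+28\kappa|\delta|)^2\le1568\,k^3(1+|\delta|^2)\,\eta^2 .
\]
Take $f_I=(g_I-\delta)\mathbf 1\{\mathcal E_I\}$, $e=U-\delta^\top T$ and
$R=\sum_j\bar T^{(j)}(S^{(j)}-V^{(j)})$. As before, $\E[eT]=0$ gives
$\E[\bar eZ]=0$. By~\eqref{eq:Z}, $2\E[Z^2]\le13172\,k^3(1+|\delta|^2)\lambda y^2$.
Applying~\eqref{eq:R} to each summand of $R$ gives
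\[
|\E[\bar eR]|\le9k(k+\sqrt k|\delta|)y^2,\qquad
|\E[\bar UR]|\le9k^2y^2,\qquad\E[R^2]\le16k^2y^2 .
\]
Substitute these bounds in the last display of Step~5 of Theorem~\ref{thm:main}:
\[
\MSE(\hat V_\varepsilon)\le\E[\bar e^2]+13231\,k^3(1+|\delta|^2)\lambda y^2+\varepsilon .
\]
This is the second claim. The first follows from
$\MSE(S)\ge\E[\bar e^2]+\Delta-18k^2y^2$ and Step~2.
\end{proof}

\subsection{Discussion \& Practical Takeaway}

The estimator~\eqref{eq:est} runs in linear time and needs only the log, the bound
$W$ and the tolerance $\varepsilon$. Its correction has mean zero, so before
clipping it has exactly the bias of SNIPS. When the log offers little evidence
that $\beta^\star\ne V$, it returns SNIPS. When the evidence is strong, it behaves
like $\beta^\star$-IPS. The user does not have to decide in advance whether the
sample is large enough for a baseline correction to pay off.

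Our numerical constants are conservative, so the correction as stated becomes
active only on large logs, and we have not evaluated it empirically. The lower
bound establishes the dependence on $n$, $W$ and $\varepsilon$. We do not claim
that the dependence on $k$ is optimal, nor the dependence on $\delta$ when the
two policies nearly coincide.

\section{Conclusions \& Outlook}

An estimated baseline can attain the asymptotic variance of $\beta^\star$-IPS
whilst never losing more than $\varepsilon_n$ to SNIPS, precisely when
$\varepsilon_n$ decays more slowly than exponentially. The cost of this guarantee
is of order $W^2\log(1/\varepsilon_n)/n^2$, and exact dominance is impossible at
every sample size. For rankings, the same kind of guarantee holds for the total
error once baselines are fitted jointly.

Sharper thresholds would make the method useful on smaller logs. It would also be
valuable to treat unknown weight bounds, and baselines that depend on the context
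through a learnt reward model.

\begin{thebibliography}{99}\small
\bibitem{AKS23} T.~B. Armstrong, P.~Kline and L.~Sun. Adapting to
misspecification. arXiv:2305.14265, 2023.
\bibitem{B84} P.~J. Bickel. Parametric robustness: small biases can be worthwhile.
\emph{Ann. Statist.} 12, 1984.
\bibitem{B51} C.~R. Blyth. On minimax statistical decision procedures and their
admissibility. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{B81} L.~D. Brown. A complete class theorem for statistical problems with
finite sample spaces. \emph{Ann. Statist.} 9, 1981.
\bibitem{BL96} L.~D. Brown and M.~G. Low. A constrained risk inequality with
applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{C18} V.~Chernozhukov et al. Double/debiased machine learning for treatment
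and structural parameters. \emph{Econometrics Journal} 21, 2018.
\bibitem{DJ94} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{G24} S.~Gupta, O.~Jeunen, H.~Oosterhuis and M.~de Rijke. Optimal baseline
corrections for off-policy contextual bandits. \emph{RecSys}, 2024.
\bibitem{H95} T.~Hesterberg. Weighted average importance sampling and defensive
mixture distributions. \emph{Technometrics} 37, 1995.
\bibitem{JG26} O.~Jeunen and S.~Gupta. Additive control variates dominate
self-normalisation in off-policy evaluation. \emph{SIGIR}, 2026. arXiv:2602.14914.
\bibitem{J71} B.~McK. Johnson. On the admissible estimators for certain fixed sample
binomial problems. \emph{Ann. Math. Statist.} 42, 1971.
\bibitem{J65} V.~M. Joshi. Admissibility and Bayes estimation in sampling finite
populations, II and IV. \emph{Ann. Math. Statist.} 36, 1965, and 37, 1966.
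\bibitem{KU19} N.~Kallus and M.~Uehara. Intrinsically efficient, stable, and bounded
off-policy evaluation for reinforcement learning. \emph{NeurIPS}, 2019.
arXiv:1906.03735.
\bibitem{KU23} S.~Khan and J.~Ugander. Adaptive normalization for IPW estimation.
\emph{Journal of Causal Inference} 11, 2023. arXiv:2106.07695.
\bibitem{L23} B.~London, A.~Buchholz, G.~Di Benedetto, J.~M. Lichtenberg, Y.~Stein
and T.~Joachims. Self-normalized off-policy estimators for ranking.
\emph{CONSEQUENCES Workshop at RecSys}, 2023.
\bibitem{M26} P.~Mani, P.~Xu, Z.~Lipton and M.~Oberst. No free lunch: non-asymptotic
analysis of prediction-powered inference. \emph{ICML}, 2026. arXiv:2505.20178.
\bibitem{R70} R.~M. Royall. On finite population sampling theory under certain linear
regression models. \emph{Biometrika} 57, 1970.
\bibitem{SJ15} A.~Swaminathan and T.~Joachims. The self-normalized estimator for
counterfactual learning. \emph{NeurIPS}, 2015.
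\bibitem{V21} N.~Vlassis, A.~Chandrashekar, F.~Amat Gil and N.~Kallus. Control
variates for slate off-policy evaluation. \emph{NeurIPS}, 2021. arXiv:2106.07914.
\bibitem{Z26} J.~Zhao. Optimal control variates for survey sampling and causal
inference. arXiv:2608.15333, 2026.
\end{thebibliography}

\end{document}
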